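\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\hr}{\mathcal{H}}
\newcommand{\kr}{\mathcal{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathfrak{U}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\QCs}{QC^{\searrow 0}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\title{Copies and Quantum Kolmogorov Complexity:\\ An Inverse No-Cloning Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

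\begin{document}
\maketitle

\begin{abstract}
In classical algorithmic information theory, a second copy of a string is free.
We prove that a second copy of a pure qubit string is cheap only if the string is
nearly classical. Let $\Delta$ be the quantum Kolmogorov complexity of two copies
at accuracy $\eps\leq(\delta/32)^2$ minus that of one copy at accuracy $\delta$,
and let $\Lambda=\Delta+O(\log(n/\delta))$. Every pure string of $n$ qubits has a
classical description of accuracy $\delta$ with at most $2^\Lambda$ bits, and this
exponent is optimal. It also has a description with essentially as many bits as
the shortest program for two copies has qubits, together with $O(\Lambda^2)$ qubits.
If the two copies are produced by an approximation scheme, $2\Lambda$ qubits suffice.
Moreover, up to a logarithmic term, Vit\'anyi's classical-description complexity of
a pure string is at most the qubit complexity of two copies. On suitable typical
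subspaces of an ergodic source with entropy rate $s$, its maximal rate is $2s$.
\end{abstract}

\section{Introduction}

A basic difference between classical and quantum information is that only the
former can be copied \cite{WZ}. It is natural to ask whether this difference
accounts for everything that is quantum in an individual object. If a second copy
of a qubit string adds little to the length of its description, must the
description consist mostly of ordinary bits?

The Kolmogorov complexity $K(x)$ of a bit string is the length of the shortest
program that prints it \cite{LV}. A program can be run twice, so that
$K(xx)=K(x)+O(1)$. For qubit strings there are several inequivalent notions.
Berthiaume, van Dam and Laplante \cite{BvDL} count the qubits in the shortest input
from which a universal quantum Turing machine ({\sl QTM}) produces the string.
This gives a complexity $QC^\delta$ at fixed accuracy $\delta$ and a complexity
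$\QCs$ for approximation schemes. Vit\'anyi \cite{Vitanyi} admits only classical
programs and adds a penalty for small overlap with the target, obtaining a
complexity $Kq$. Mora and Briegel \cite{MB} consider classical descriptions of
prescribed accuracy, and G\'acs \cite{Gacs} starts from a universal density matrix.

Benatti, Kr\"uger, M\"uller, Siegmund-Schultze and Szko\l a \cite{BKMSS} proved a
quantum version of Brudno's theorem: an ergodic source with entropy rate $s$ has
typical subspaces in which every pure string of length $n$ has qubit complexity
close to $ns$. They left open how qubit descriptions compare with classical ones,
and asked in particular whether classical descriptions need more bits than the
entropy prescribes.

The qubit complexity of one copy cannot decide this. A random bit string of length
$n$ and a random unit vector of $n$ qubits both have qubit complexity about $n$.
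The first is described by $n$ bits, while the second needs about $2^n$. The two are
told apart by the price of a second copy, which is $0$ in one case and $n$ in the
other. More generally, a description with $c$ bits and $q$ qubits yields two copies
at total length $c+2q$, since only its quantum part has to be repeated.

The main result of this work is a converse to this observation, valid for every
pure string. Let $\Delta$ be the difference between the complexities of two copies
and of one copy, where the accuracy for two copies is at least quadratically finer.
Neglect logarithmic corrections to $\Delta$. Then the string has a purely classical
description with $2^\Delta$ bits, as if it consisted of only $\Delta$ qubits. This
remains true when the first copy is replaced by an arbitrary pure string.
Furthermore, the string has a description whose classical part is no longer than
the shortest program for two copies and whose quantum part has $O(\Delta^2)$ qubits.
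If the two copies are reproduced to within about $2^{-\Delta}$, then $2\Delta$ qubits
suffice. We also show that $Kq$ is bounded by the qubit complexity of two copies, and
we answer the question of \cite{BKMSS} for the worst typical strings.

The complexity of copies was studied already in \cite{BvDL,Gacs,Vitanyi}, where it
is regarded as a measure of how far a state is from being clonable. These papers
bound it from above in terms of the symmetric subspace, and from below for
{\em some} states. The algorithmic no-cloning theorems of Epstein \cite{Epstein}
and of Lemus et al.\ \cite{Lemus} show that {\em most} states are hard to copy.
Our concern is the structure of {\em all} states that are easy to copy.
For ensembles, the separation of classical from quantum information is treated by
Koashi and Imoto \cite{KI} and by Hayden, Jozsa and Winter \cite{HJW}. Cloning of
an unknown input by a fixed device is compared with estimation in \cite{BA,BCM}.
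In our setting, by contrast, the program for two copies may depend arbitrarily on the
state. Aaronson's replacement of quantum advice by classical advice \cite{Aaronson}
is related in spirit.

The name ``inverse theorem'' is borrowed from additive combinatorics \cite{TV}.
For a finite set $A$ of integers, the vectors $\sum_{a\in A}e^{iax}|a\rangle$ span a
space of dimension $|A|$, and their tensor squares span one of dimension $|A+A|$.
Thus $2^\Delta$ plays the part of a doubling constant.

Several ingredients of the proofs are familiar. Sorting programs by their halting
times goes back to M\"uller \cite{Mueller}. We also use the second-moment estimate
behind Welch's bound \cite{Welch}, greedy sparse approximation \cite{MZ}, the
amplification of a small overlap at a controlled cost in dimension, as in proofs
of area laws \cite{ALV}, and the double sampling method \cite{HW}.

Section 2 introduces descriptions by bits and qubits, and Section 3 states the
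results. Section 4 recalls {\sl QTM}s and turns a short quantum program into a
positive operator of small trace. The proofs, in Section 5, rest on a counting
argument for product vectors. Section 6 lists what remains open.

\section{Descriptions by Bits and Qubits}

Logarithms are to base $2$. A {\em pure string} of length $n\geq1$ is a unit vector
$\psi\in\hr_n:=(\C^2)^{\otimes n}$. For a subspace $V\neq\{0\}$, the Euclidean distance
$\dist(\psi,V)$ equals the smallest trace distance between $\psi$ and a pure state
in $V$. Here the trace distance of $\rho$ and $\sigma$ is $\frac12\Tr|\rho-\sigma|$.

Following \cite{Gacs}, we call a vector or matrix {\em elementary} if its entries are
algebraic numbers. A subspace is elementary if it is spanned by elementary vectors.
Such objects are finite data, and $K(\cdot)$ denotes their classical prefix
complexity. At most $2^c$ objects of a given kind have complexity at most $c$.
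Sums, orthogonal complements and spectral subspaces of elementary objects are
elementary and computable. We also use Tarski's theorem \cite{BPR}: a first-order
statement about real numbers with algebraic coefficients is decidable, and if it
asserts that certain numbers exist, then algebraic such numbers can be computed.

\begin{definition}[Hybrid and Classical Descriptions]
A {\em $(c,q)$-description of accuracy $\delta$} of $\psi\in\hr_n$ is an elementary
subspace $V\subset\hr_n$ with
\[
 K(V)\leq c,\qquad \dim V\leq 2^q,\qquad \dist(\psi,V)\leq\delta .
\]
The {\em classical description length} $K^\delta(\psi)$ is the least $c$ for which
$\psi$ has a $(c,0)$-description of accuracy $\delta$. {\em Vit\'anyi's complexity},
in the formulation of \cite{Gacs}, is
\[
 Kq(\psi):=\min\{K(a)-\log|\ip a\psi|^2\ :\ a\in\hr_n\text{ an elementary unit vector}\}.
\]
\end{definition}

A $(c,q)$-description amounts to a program in which $c$ bits name the subspace and
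$q$ qubits hold a vector in it. Conditioning on $n$, as is done in
\cite{Gacs,Vitanyi}, changes the complexities by $O(\log n)$ only.

An {\em ergodic quantum source} is an extremal shift-invariant state on the chain
of qubits. If $\rho^{(n)}$ are its density matrices on $\hr_n$, its entropy rate is
$s=\lim_n\frac1nS(\rho^{(n)})$. Projectors $p_n$ on $\hr_n$ are {\em typical} if
$\Tr\rho^{(n)}p_n\to1$. By the quantum Shannon--McMillan theorem \cite{BKSS}, all
typical projectors satisfy
\begin{equation}\label{eqSM}
 \liminf_{n\to\infty}\tfrac1n\log\Tr p_n\geq s .
\end{equation}

\section{Main Theorems}

The complexities $QC^\delta$ and $\QCs$ are those of \cite{BKMSS}. Their definitions,
and the properties required of the reference machine, are recalled in the next
section. The constant $C$ below depends only on the reference machines.

\begin{theorem}[Price of an Additional String]\label{ThLower}
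Let $\varphi,\psi$ be pure strings of length at most $n$, let $0<\delta\leq\frac12$
and $0<\eps\leq(\delta/32)^2$. Then
\begin{equation}\label{eqLower}
 QC^\eps(\varphi\otimes\psi)\ \geq\ QC^\delta(\varphi)+\log K^\delta(\psi)-C\log(n/\delta).
\end{equation}
\end{theorem}

For $\varphi=\psi$ this is a no-cloning inequality for each individual string: the
second copy costs at least the logarithm of the classical description length. At
fixed accuracies, a second copy of price $O(\log n)$ therefore forces a classical
description of polynomial length. The next theorem keeps the classical part
short and bounds the number of qubits that remain.

\begin{theorem}[Inverse No-Cloning Theorem]\label{ThInverse}
Let $\psi$ be a pure string of length $n$, let $0<\delta\leq\frac12$ and
$0<\eps\leq(\delta/32)^2$. Put
\[
 \ell:=QC^\eps(\psi\otimes\psi),\qquad \Lambda:=\ell-QC^\delta(\psi)+C\log(n/\delta).
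\]
Then $\psi$ has a $(c,q)$-description of accuracy $\delta$ with
\begin{equation}\label{eqInverse}
 c=\ell+C\log(n/\delta),\qquad
 q=\left(2+\left\lfloor\frac{\Lambda}{\log(\delta^2/\eps)}\right\rfloor\right)\Lambda .
\end{equation}
If instead $\ell:=\QCs(\psi\otimes\psi)$, the same holds with $q=2\Lambda$.
\end{theorem}

\begin{theorem}[Two Copies Bound Vit\'anyi's Complexity]\label{ThVit}
Every pure string $\psi$ of length $n$ satisfies
\[
 Kq(\psi)\leq QC^{1/2}(\psi\otimes\psi)+C\log(2n).
\]
\end{theorem}

Theorem~\ref{ThInverse} characterizes cheap copying on every scale $g$, when errors
are required to be exponentially small on the same scale. The case $g(n)=\log n$
is that of inverse polynomial accuracy.

\begin{corollary}[Characterization of Cheap Copies]\label{CorIff}
Let $\psi_n\in\hr_n$ be pure strings, let $k_n:=QC^{1/2}(\psi_n)$, and let
$g=g(n)\geq\log n$. The following are equivalent, where the implied constants may
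depend on $a$.
\begin{itemize}
\item[(i)] For every $a\geq1$, $\ QC^{2^{-ag}}(\psi_n\otimes\psi_n)\leq k_n+O(g)$.
\item[(ii)] For every $a\geq1$, the string $\psi_n$ has a $(k_n+O(g),\,O(g))$-description
of accuracy $2^{-ag}$.
\end{itemize}
\end{corollary}

For ergodic sources, the results add to the quantum Brudno theorem a second rate
$\tau$, which depends on the individual string and controls its classical descriptions.

\begin{corollary}[Classical Descriptions of Typical Strings]\label{CorErg}
Consider an ergodic quantum source with entropy rate $s>0$, and let $0<\gamma<s$.
For every sufficiently small $\delta>0$ there are typical projectors $p_n$ with the
following properties for large $n$. For every pure string $\psi$ in the range of
$p_n$, the number $\tau:=\frac1n\QCs(\psi\otimes\psi)-s$ lies in $(-\gamma,s+\gamma)$,
\[
 K^\delta(\psi)\leq2^{n(\tau+\gamma)},\qquad Kq(\psi)\leq n(s+\tau+\gamma),
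\]
and $\psi$ has an $(n(s+\tau+\gamma),\,n(2\tau+\gamma))$-description of accuracy
$\delta$. Moreover, the range of $p_n$ contains a string with
$K^\delta(\psi)\geq2^{n(s-\gamma)}$ and $Kq(\psi)\geq n(2s-\gamma)$.
\end{corollary}

The last assertion shows that Theorem~\ref{ThVit} is sharp at the level of rates.
The other two theorems are tested by the following strings.

\begin{proposition}[Optimality]\label{PropOpt}
For all integers $4\leq q\leq n$ there is a pure string $\psi$ of length $n$ with
\[
 QC^{1/2}(\psi)>n-5,\qquad \QCs(\psi\otimes\psi)\leq n+q+O(\log n),
\]
which has no $(2^{q-1},q-2)$-description of accuracy $\frac12$.
\end{proposition}

Hence, for $\varphi=\psi$ and $\eps=(\delta/32)^2$, inequality (\ref{eqLower}) is attained
up to $O(\log(n/\delta))$ at every price $q$ of the second copy. Likewise, the factor
$2$ in $q=2\Lambda$ cannot be replaced by a number below $1$. The quadratic relation
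between $\eps$ and $\delta$ is necessary, see Remark~\ref{RemGap}.

\section{{\sl QTM}s and Quantum Kolmogorov Complexity}

\subsection{The Reference Machine}

We use the model of \cite{BV,BKMSS}. A {\sl QTM} has a unitary time step $U$ with
computable amplitudes. An input of length at most $\ell$ is a density operator on
$\hr_{\leq\ell}:=\bigoplus_{j=0}^\ell\hr_j$, a space of dimension $2^{\ell+1}-1$. The
machine {\em halts at time $t\geq1$} if its control is in the final state with
probability one at time $t$ and with probability zero before. The output is then
the reduced state of the output track.

Fix a universal machine $\U$. The complexity $QC^\delta(\psi)$ is the least length of
an input on which $\U$ halts with output within trace distance $\delta$ of $\psi$.
The complexity $\QCs(\psi)$ is the least length of a single input which, preceded by
a classical code for $k$, gives an output within $1/k$ of $\psi$ for every $k\in\N$.
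Clearly $QC^\delta$ is non-increasing in $\delta$, and by \cite[Sect.~4.3]{BKMSS},
\begin{equation}\label{eqRel}
 QC^{1/k}(\psi)\leq\QCs(\psi)+2\log k+2 .
\end{equation}

As in \cite{BKMSS}, we require that $\U$ can transcribe its input, simulate classical
computations exactly, and apply a classically specified unitary to any requested
accuracy; see \cite{BV,Mueller} for such machines. We use these requirements only
through two consequences.
\begin{itemize}
\item[(U1)] Both complexities of a string of length $n$ are at most $n+O(1)$.
\item[(U2)] If $\psi$ lies in an elementary subspace $V$, then
$\QCs(\psi)\leq K(V)+\log\dim V+O(1)$.
\end{itemize}
The program in (U2) computes an orthonormal basis of $V$ and rotates
$\lceil\log\dim V\rceil$ data qubits into it, as in the decompression algorithm of
\cite[Sect.~5.2]{BKMSS}. By (U2), (\ref{eqRel}) and the triangle inequality,
\begin{equation}\label{eqDecomp}
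 \dist(\psi,V)\leq\eta\leq\tfrac12\quad\Longrightarrow\quad
 QC^{2\eta}(\psi)\leq K(V)+\log\dim V+O(\log(1/\eta)).
\end{equation}

\subsection{From Programs to Positive Operators}

The set of outputs of short programs cannot be computed, because one does not know
how long to wait. The next lemma pays for the halting time with classical bits and
recovers this expense in the trace of an operator.

\begin{lemma}[Two-Part Form of a Program]\label{LemTwoPart}
Let $\chi$ be a pure string of length $n$, let $0<\eps\leq\frac12$, and let
$\ell=QC^\eps(\chi)$. There are an elementary operator $\Omega$ on $\hr_n$, a vector
$v\in\hr_n$ and a power of two $D$, with $2\leq D\leq2^{\ell+3}$, such that
\begin{gather}
 \|v-\chi\|\leq\eps,\qquad \pr v\leq\Omega\leq2\cdot\idn,\qquad\Tr\Omega\leq D,\label{eqOmega}\\
 K(\Omega,D)+\log D\leq\ell+O(\log(2n)).\label{eqBudget}
\end{gather}
The same holds for $\ell=\QCs(\chi)$ and $\eps=2^{-h}$, for any $h\in\N$, with error
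term $O(\log(2nh))$ in (\ref{eqBudget}).
\end{lemma}

\begin{proof}
Let $F$ project onto the final state of the control. Regard $\hr_{\leq\ell}$ as a space
of initial configurations, and let $A_t$ be the restriction of
$FU((\idn-F)U)^{t-1}$ to it. Telescoping gives $\sum_{t\geq1}A_t^*A_t\leq\idn$.
Let $\mathcal E_t(\sigma)$ be the reduction of $A_t\sigma A_t^*$ to the output track,
compressed to the strings of length $n$. The map $\mathcal E_t$ is positive. If $\U$
halts on $\sigma$ at time $t$, then $A_t\sigma A_t^*=U^t\sigma U^{*t}$, so that
$\mathcal E_t(\sigma)$ is the compression of the output to $\hr_n$.

Put $\omega_t:=\mathcal E_t(\idn)$. Then $\sum_t\Tr\omega_t\leq2^{\ell+1}-1$. Only
finitely many configurations are reached in $t$ steps, so the entries of $\omega_t$
can be computed from $n,\ell,t$ to any accuracy. Adding a small multiple of $\idn$ to
an approximation, we compute positive definite matrices $\tilde\omega_t\geq\omega_t$
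with Gaussian rational entries and $\Tr\tilde\omega_t\leq\Tr\omega_t+2^{-t}$. Thus
\begin{equation}\label{eqKraft}
 \sum_t\Tr\tilde\omega_t\leq2^{\ell+1}.
\end{equation}

Let $\sigma$ be a shortest program for $\chi$, let $t$ be its halting time, and put
$\rho:=\mathcal E_t(\sigma)$ and $v:=\rho\chi$. The operator norm of a difference of two
states is at most their trace distance. Hence $\|v-\chi\|\leq\eps$ and
$\Tr\rho\geq\frac12$. Moreover $\|v\|\leq1$, and since $\sigma\leq\idn$,
\[
 \pr v\leq\rho^2\leq\rho\leq\omega_t\leq\tilde\omega_t .
\]
Choose $j\geq0$ with $2^{j-1}\leq\Tr\tilde\omega_t<2^j$. By (\ref{eqKraft}), we have
$j\leq\ell+2$, and at most $2^{\ell+2-j}$ times satisfy these two inequalities. They can
be listed in increasing order. So $t$ is determined by $n,\ell,j$ and $\ell+2-j$
further bits. Put $D:=2^{j+1}$ and $\Omega:=2\tilde\omega_t(\idn+\tilde\omega_t)^{-1}$.
By (U1), this gives (\ref{eqBudget}). Clearly $\Omega\leq2\cdot\idn$ and $\Tr\Omega\leq D$.
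Finally,
\[
 \ev v{\Omega^{-1}}=\tfrac12\|v\|^2+\tfrac12\ev v{\tilde\omega_t^{-1}}\leq1,
\]
which is equivalent to $\pr v\leq\Omega$.

For $\QCs$, let every input be preceded by the code of $k=2^h$. The argument is
unchanged, except that $h$ has to be specified too.
\end{proof}

The proof also shows that the operator $\omega:=\sum_t\omega_t$ depends only on $n$ and
$\ell$, has trace less than $2^{\ell+1}$, and satisfies
\begin{equation}\label{eqSum}
 QC^\eps(\chi)\leq\ell\quad\Longrightarrow\quad
 \pr v\leq\omega\ \text{ for some $v$ with }\|v-\chi\|\leq\eps .
\end{equation}

\section{Proof of the Main Theorems}

In the first two subsections, $\eta$ is the power of two in $(\delta/4,\delta/2]$, and
\[
 L:=\log(n/\delta),\qquad\beta:=\eta^2/2,\qquad M:=4D/\beta^4 .
\]
The assumption $\eps\leq(\delta/32)^2$ implies $\eps\leq\beta/32$.

\subsection{Lower Bound}

The counting argument of \cite{BKMSS} limits the number of orthogonal outputs of
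short programs. We need a version for product vectors which treats the two factors
differently. Once a small subspace is excluded for the first factor, the second
factor must overlap with a member of a fixed list.

\begin{lemma}[Counting Argument for Product Vectors]\label{LemCount}
Let $\kr,\hr$ be finite-dimensional, let $0\leq\Omega\leq2\cdot\idn$ act on $\kr\otimes\hr$
with $\Tr\Omega\leq D$, and let $0<\theta\leq1$. There are a subspace $V\subset\kr$ with
$\dim V\leq2\theta M$ and unit vectors $b_1,\dots,b_N\in\hr$, $N\leq M$, such that every
unit vector $a\perp V$ has the following properties.
\begin{itemize}
\item[(a)] If $b$ is a unit vector with $\ev{a\otimes b}\Omega\geq\beta^2$, then
$|\ip{b_i}b|^2>\theta$ for some $i$.
\item[(b)] $\ev a{\Tr_\hr\Omega}\leq1/\theta$.
\end{itemize}
If the data are elementary, then elementary $V$ and $b_i$ can be computed from them.
\end{lemma}

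\begin{proof}
We construct pairs of unit vectors $(a_i,b_i)$, starting from the empty list. Given
$N$ pairs, let $V_N$ be spanned by the eigenvectors of $\sum_{i\leq N}\pr{a_i}$ with
eigenvalue greater than $N/(\theta M)$. Then $\dim V_N\leq\theta M$. If (a) holds for
$V_N$ and $b_1,\dots,b_N$, we stop. Otherwise we append a pair $(a_{N+1},b_{N+1})$ that
violates it. Since $a_{N+1}\perp V_N$,
\[
 \sum_{i\leq N}|\ip{a_i}{a_{N+1}}|^2\,|\ip{b_i}{b_{N+1}}|^2\leq\frac N{\theta M}\cdot\theta=\frac NM .
\]
At every stage, the operator $S:=\sum_{i\leq N}\pr{a_i\otimes b_i}$ therefore satisfies
$\Tr S^2\leq N+N^2/M$. By the Cauchy--Schwarz inequality and $\Tr\Omega^2\leq2D$,
\[
 N^2\beta^4\leq(\Tr\Omega S)^2\leq2D\left(N+\frac{N^2}M\right)=2DN+\frac{N^2\beta^4}2 .
\]
Hence $N\leq M$, and the construction stops.

Let $V$ be spanned by the final $V_N$ and the eigenvectors of $\Tr_\hr\Omega$ with
eigenvalue greater than $1/\theta$. The latter add at most $\theta D\leq\theta M$
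dimensions. This preserves (a) and ensures (b). Each step is effective by Tarski's
theorem.
\end{proof}

The threshold $\theta$ is now fixed by the complexity of the first factor.

\begin{lemma}[Choice of the Threshold]\label{LemScale}
Let $\varphi,\psi$ be pure strings of length at most $n$, let $\eps\leq\beta/32$, and let
$\ell\leq2n+O(1)$. Suppose that an elementary $\Omega$, a power of two $D\geq 2$ and a vector
$v$ satisfy (\ref{eqOmega}) for $\chi=\varphi\otimes\psi$, and that
$K(\Omega,D)+\log D\leq\ell+O(L)$. Then there is an integer $r$ with
\begin{equation}\label{eqScale}
 1\leq r\leq\log M+2,\qquad r\leq\ell-QC^\delta(\varphi)+O(L),
\end{equation}
such that the subspace $V$ computed in Lemma~\ref{LemCount} for $\theta=2^{-r}$ satisfies
$\dist(\varphi,V)>\eta$.
\end{lemma}

\begin{proof}
Write $V^{(r)}$ for this subspace. Suppose that $\dist(\varphi,V^{(r)})>\eta$, and let $a$
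be the normalized component of $\varphi$ orthogonal to $V^{(r)}$. For every unit vector $b$,
\begin{equation}\label{eqTest}
 |\ip b\psi|\geq\eta\quad\Longrightarrow\quad
 \ev{a\otimes b}\Omega\geq|\ip{a\otimes b}v|^2\geq(\eta^2-\eps)^2\geq\beta^2 .
\end{equation}
For $r=0$ and $b=\psi$ this contradicts Lemma~\ref{LemCount}(a), because no overlap
exceeds $1$. Hence $\dist(\varphi,V^{(0)})\leq\eta$. For $r=\log M+2$ we have
$V^{(r)}=\{0\}$. So there is an $r$ in the stated range with
\[
 \dist(\varphi,V^{(r-1)})\leq\eta<\dist(\varphi,V^{(r)}).
\]
Since $\log M=O(n+L)$, the numbers $r$, $\eta$ and the two lengths are specified by
$O(L)$ bits. Applying (\ref{eqDecomp}) to $V^{(r-1)}$, we get
\[
 QC^\delta(\varphi)\leq K(\Omega,D)+\log(4M2^{-r})+O(L)\leq\ell-r+O(L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThLower}]
Apply Lemma~\ref{LemTwoPart} to $\varphi\otimes\psi$, with
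$\ell=QC^\eps(\varphi\otimes\psi)$. Take $r$, $\theta=2^{-r}$, $V$ and the vectors $b_i$ from
Lemmas~\ref{LemScale} and~\ref{LemCount}.

We approximate $\psi$ by a superposition of few $b_i$. Start with $E=\{0\}$, and let $w$
be the component of $\psi$ orthogonal to $E$. If $\|w\|>\eta$, then $b:=w/\|w\|$ satisfies
$\ip b\psi=\|w\|>\eta$. By (\ref{eqTest}) and Lemma~\ref{LemCount}(a), some $b_i$ has
$|\ip{b_i}w|^2>\theta\|w\|^2$. Adjoining this $b_i$ to $E$ multiplies $\|w\|^2$ by at most
$1-\theta$. After at most
\[
 J:=\lceil2^{r+1}\ln(1/\eta)\rceil
\]
steps we have $\dist(\psi,E)\leq\eta$.

The subspace $E$ is specified by $\Omega$, $D$, the $O(L)$ bits for the parameters, and
at most $J$ indices of $\log M$ bits each. Compute an orthonormal basis of $E$, and
round the coordinates of the projection of $\psi$ onto $E$ with total error at most
$\eta$. This takes $O(J\log(J/\eta))$ bits and gives an elementary vector within
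$2\eta\leq\delta$ of $\psi$. Both $\log M$ and $\log J$ are $O(n+L)$, so that
$K^\delta(\psi)=O(J(n+L))$. Therefore $\log K^\delta(\psi)\leq r+O(L)$, and
(\ref{eqScale}) gives the claim.
\end{proof}

\subsection{Upper Bound}

The description just obtained names about $2^r$ of the vectors $b_i$. When the two
factors are equal, a single one is enough to determine a small subspace close to
$\psi$. The reason is that contracting $\psi\otimes\psi$ with any vector returns a multiple
of $\psi$. Since $v$ equals $\psi\otimes\psi$ only approximately, and the error may be much
larger than the overlap of $b_i$ with $\psi$, the contraction has to be iterated.

\subsubsection{Construction of the Subspaces}

Let $\kr=\hr$, and let $\Omega,\theta,V,b_i$ be as in Lemma~\ref{LemCount}. Let $Q$ be the
projector onto $V^\perp$, and define a positive linear map by
\[
 \Phi(X):=\Tr_1\big((X\otimes\idn)\Omega\big),
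\]
where the trace is over the first factor. For an index $i$ and an integer $m\geq0$, put
\[
 X_0:=Q\pr{b_i}Q,\qquad X_{j+1}:=Q\Phi(X_j)Q,\qquad Y:=\Phi(X_m).
\]
Let $E_{i,m}$ be spanned by the eigenvectors of $Y$ with eigenvalue greater than
$\eta^2\beta^{2m+1}\theta$. By Lemma~\ref{LemCount}(b), we have $\Tr Y\leq\theta^{-(m+1)}$, and
hence
\begin{equation}\label{eqDim}
 \dim E_{i,m}\leq(\theta\beta^2)^{-(m+2)} .
\end{equation}
These subspaces do not depend on $\psi$ or $v$.

\begin{proposition}[Covering of Approximate Squares]\label{PropCover}
Let $0\leq\eps\leq\beta/32$, and let $m\geq0$ satisfy
\begin{equation}\label{eqSteps}
 (\eps/\beta)^{m+1}\leq\eta\sqrt\theta/4 .
\end{equation}
Let $\psi$ be a unit vector and $v$ a symmetric tensor with $\pr v\leq\Omega$ and
$\|v-\psi\otimes\psi\|\leq\eps$. If $\dist(\psi,V)>\eta$, then $\dist(\psi,E_{i,m})\leq2\eta$
for some $i$.
\end{proposition}

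\begin{proof}
Define an antilinear map by $Tx:=(\langle x|\otimes\idn)v$. For every $x$,
\begin{equation}\label{eqT}
 \|Tx-\ip x\psi\,\psi\|\leq\eps\|x\|,\qquad\pr{Tx}\leq\Phi(\pr x).
\end{equation}
By Takagi's factorization of complex symmetric matrices \cite{HJ}, there is an
orthonormal basis $(u_j)$ of $V^\perp$ with
\[
 (Q\otimes Q)v=\sum_j\lambda_j\,u_j\otimes u_j,\qquad\lambda_1\geq\lambda_2\geq\dots\geq0 .
\]
This tensor is within $\eps$ of $Q\psi\otimes Q\psi$, which has rank one and norm greater
than $\eta^2$. Therefore
\[
 \lambda_1\geq\eta^2-\eps\geq\beta,\qquad\lambda_j\leq\eps\quad(j\geq2).
\]
Also $\lambda_1=\ip{u_1\otimes u_1}v$. This has two consequences. First,
$|\ip{u_1}\psi|^2\geq\eta^2-2\eps$, so that $|\ip{u_1}\psi|\geq0.9\,\eta$. Second,
Lemma~\ref{LemCount}(a) applies with $a=b=u_1$ and gives an $i$ with
$|\ip{b_i}{u_1}|^2>\theta$.

Put $x_0:=Qb_i$ and $x_{j+1}:=QTx_j$. For $x\perp V$ we have
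$QTx=\sum_j\lambda_j\ip x{u_j}u_j$. Consequently
\[
 x_m=\alpha u_1+y,\qquad|\alpha|\geq\beta^m\sqrt\theta,\qquad\|y\|\leq\eps^m,
\]
where $y$ is orthogonal to $V$ and to $u_1$, and $\eps^0:=1$. In particular
$\|QTy\|\leq\eps\|y\|$. By (\ref{eqT}) this gives
$|\ip y\psi|\,\|Q\psi\|\leq2\eps\|y\|$, and then $\|Ty\|\leq3\eps\|y\|/\eta$.

Let $z:=\bar\alpha\ip{u_1}\psi$ and $w:=Tx_m/z$. Using (\ref{eqT}) for $u_1$, the bound
$|z|\geq0.9\,\eta|\alpha|$, and (\ref{eqSteps}), we find
\[
 \|w-\psi\|\leq\frac{\eps|\alpha|+3\eps^{m+1}/\eta}{0.9\,\eta|\alpha|}
 \leq\frac\eps{0.9\,\eta}+\frac2{\sqrt\theta}\Big(\frac\eps\beta\Big)^{m+1}\leq\eta .
\]
It remains to locate $w$. By induction, (\ref{eqT}) gives $\pr{x_j}\leq X_j$, and thus
$\pr{Tx_m}\leq Y$. Since $|z|^2\geq\beta^{2m+1}\theta$, we get
$\beta^{2m+1}\theta\,\pr w\leq Y$. Evaluate this inequality on the component $w'$ of $w$
orthogonal to $E_{i,m}$. The result is $\|w'\|^4\leq\eta^2\|w'\|^2$. Hence
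$\dist(w,E_{i,m})\leq\eta$, and the claim follows.
\end{proof}

\begin{remark}
Lemma~\ref{LemCount} and Proposition~\ref{PropCover} involve no machine and no bound
on $\dim\hr$. Let $\Omega$ be the projector onto a subspace $W\subset\hr\otimes\hr$ of
dimension $D$, and take $\eps=m=0$. They then say that the unit vectors $\psi$ with
$\psi\otimes\psi\in W$ are covered, to within $2\eta$, by one subspace of dimension
$O_\eta(\theta D)$ and by $O_\eta(D)$ subspaces of dimension $O_\eta(\theta^{-2})$.
\end{remark}

\subsubsection{Proof of Theorem~\ref{ThInverse}}

Apply Lemma~\ref{LemTwoPart} to $\psi\otimes\psi$. With $P$ the projector onto the symmetric
tensors, replace $v$ by $Pv$ and $\Omega$ by $P\Omega P$. This preserves (\ref{eqOmega})
and (\ref{eqBudget}). Take $r$, $\theta=2^{-r}$ and $V$ from Lemma~\ref{LemScale}, and let
$m\geq0$ be the least integer satisfying (\ref{eqSteps}).

We have $\beta>\delta^2/32$ and $\log(\delta^2/\eps)\geq10$, so that
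$\log(\beta/\eps)\geq\frac12\log(\delta^2/\eps)$. By the minimality of $m$ and by
(\ref{eqScale}), for $C$ large enough,
\[
 m\leq\frac{r/2+\log(4/\eta)}{\log(\beta/\eps)}\leq\frac\Lambda{\log(\delta^2/\eps)} .
\]
Proposition~\ref{PropCover} gives an $i$ with $\dist(\psi,E_{i,m})\leq2\eta\leq\delta$.
By (\ref{eqDim}) and (\ref{eqScale}),
\[
 \log\dim E_{i,m}\leq(m+2)\big(r+2\log(1/\beta)\big)\leq(m+2)\Lambda .
\]
The subspace $E_{i,m}$ is computed from $\Omega,D,\eta,r,m$ and $i\leq M$. Since
$m=O(n+L)$,
\[
 K(E_{i,m})\leq K(\Omega,D)+\log M+O(L)\leq\ell+O(L).
\]
This proves (\ref{eqInverse}).

For $\ell=\QCs(\psi\otimes\psi)$, use Lemma~\ref{LemTwoPart} with
$\eps=2^{-h}:=2^{-\ell-9}\eta^8$. Then $\log h=O(L)$ and $\eps\leq\beta/32$. Furthermore
$M\leq1/\eps$, so that $\theta\geq1/(4M)\geq\eps/4$. As $\sqrt\eps\leq\beta\eta/8$, condition
(\ref{eqSteps}) holds with $m=0$. The same estimates now give $q=2\Lambda$.\qed

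\subsection{Vit\'anyi's Complexity}

For Theorem~\ref{ThVit} we need short lists for small overlaps as well as for large
ones. They come from a standard sampling argument \cite{HW}, combined with a covering
estimate of the kind found in \cite{Zhang}. We include the proof.

\begin{lemma}[Sampling]\label{LemSample}
Let $\mu$ be a finitely supported probability measure on unit vectors, and let
$0<p,\theta\leq1$. There is a list of $O\big(\frac1{p\theta}\log\frac2{p\theta}\big)$ unit
vectors with the following property. Every unit vector $\psi$ with
$\mu\{a:|\ip a\psi|^2>\theta\}\geq p$ satisfies $|\ip a\psi|^2\geq\theta/9$ for some $a$ in
the list.
\end{lemma}

\begin{proof}
Draw two independent samples $Z,Z'$ of size $N\geq8/p$ from $\mu$. Suppose that $Z$
fails for some $\psi$. By Chebyshev's inequality, with conditional probability at
least $\frac12$, at least $pN/2$ members $a$ of $Z'$ have $|\ip a\psi|>\sqrt\theta$.

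Let $G$ be the set of sums of at most $18/\theta$ terms $\zeta\sqrt{\theta/18}\,a$, where $a$
belongs to the pooled sample and $\zeta\in\{\pm1,\pm i\}$. Then
$|G|\leq(8N+1)^{18/\theta}$. Every unit vector $\psi$ admits a $g\in G$ with
$|\ip a{\psi-g}|\leq\sqrt\theta/3$ for all pooled $a$. Indeed, start with $g=0$. As long as
some $a$ violates this bound, adding the term with the best $\zeta$ lowers
$\|\psi-g\|^2$ by more than $\theta/18$.

In the event described above, there is therefore a $g\in G$ such that at least $pN/2$
of the $2N$ draws satisfy $|\ip ag|>2\sqrt\theta/3$, and none of these belongs to $Z$.
Given the pooled sample, its division into $Z$ and $Z'$ is uniformly random. So this
has probability at most $2^{-pN/2}$ for each $g$. Hence $Z$ fails with probability at
most $2(8N+1)^{18/\theta}2^{-pN/2}$, which is less than $1$ for an $N$ of the stated size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThVit}]
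Apply Lemma~\ref{LemTwoPart} to $\psi\otimes\psi$ with $\eps=\frac12$. Then $\psi$ belongs to
the compact set
\[
 \mathcal X:=\{a\in\hr_n:\ \|a\|=1,\ \ev{a\otimes a}\Omega\geq\tfrac14\}.
\]
Let $S=\int\pr{a\otimes a}\,d\mu(a)$ have the least Hilbert--Schmidt norm in the convex
hull of $\{\pr{a\otimes a}:a\in\mathcal X\}$, with $\mu$ finitely supported. From
$\Tr\Omega S\geq\frac14$ and $\Tr\Omega^2\leq2D$ we get $\Tr S^2\geq1/(32D)$. By minimality,
every $x\in\mathcal X$ satisfies
\[
 \int|\ip ax|^4\,d\mu(a)=\ev{x\otimes x}S\geq\Tr S^2\geq\frac1{32D}.
\]
Put $R:=\log D+3$ and $\pi_r(x):=\mu\{a:|\ip ax|^2>2^{-r}\}$. The integral is at most
$4^{-R}+\sum_{r=1}^R4^{1-r}\pi_r(x)$. So there is an $r\in\{1,\dots,R\}$ with
$\pi_r(x)\geq4^r/(256RD)$.

For every $r$ for which $p:=4^r/(256RD)$ is at most $1$, apply Lemma~\ref{LemSample} with
$\theta=2^{-r}$. We obtain lists $Z_r$ of at most $c_0R^2D2^{-r}$ unit vectors, where $c_0$
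is an absolute integer constant. Every $x\in\mathcal X$ has $|\ip ax|^2\geq2^{-r}/9$ for
some $r$ and some $a\in Z_r$. The existence of lists with these two properties is a
first-order statement, so elementary ones can be computed from $\Omega$ and $D$.
Taking $x=\psi$,
\[
 Kq(\psi)\leq K(\Omega,D)+\log(D2^{-r})+r+O(\log R)\leq QC^{1/2}(\psi\otimes\psi)+O(\log(2n)).\qedhere
\]
\end{proof}

\subsection{Optimality and Corollaries}

\begin{proof}[Proof of Proposition~\ref{PropOpt}]
Let $\psi=|x\rangle\otimes\xi$, where $x$ is a uniformly random bit string of length $n-q$ and
$\xi$ is an independent Haar-random unit vector in $\hr_q$. The bound on
$\QCs(\psi\otimes\psi)$ follows from (U2), applied to $(|x\rangle\otimes\hr_q)^{\otimes2}$.

If $QC^{1/2}(\psi)\leq n-5$, then (\ref{eqSum}) gives $\ev\psi\omega\geq\frac14$ for a fixed
operator $\omega$ of trace less than $2^{n-4}$. The mean of $\pr\psi$ is $2^{-n}\idn$, so
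this has probability less than $\frac14$.

Put $d:=2^q$, and fix $x$ and a subspace $V$ of dimension at most $d/4$. If
$\dist(\psi,V)\leq\frac12$, then $\xi$ has weight at least $\frac34$ in a fixed subspace of
$\hr_q$ of dimension $d/4$. This weight has the Beta distribution with parameters $d/4$
and $3d/4$. The probability in question is thus that of fewer than $d/4$ successes in
$d-1$ trials with success probability $\frac34$. By Hoeffding's inequality it is at
most $e^{-(d-1)/2}$. There are at most $2^{d/2}$ subspaces with $K(V)\leq d/2$, and
$2^{d/2}e^{-(d-1)/2}<\frac14$ for $d\geq16$. So $\psi$ has all the required properties with
probability greater than $\frac12$.
\end{proof}

\begin{remark}\label{RemGap}
Theorem~\ref{ThLower} fails for $\eps=8\delta^2$, for every fixed $\delta\leq\frac14$. Let
\[
 \varphi=\psi=\sqrt{1-4\delta^2}\,|0^n\rangle+2\delta\,|1\rangle\otimes\xi
\]
with Haar-random $\xi\in\hr_{n-1}$. Then $\psi\otimes\psi$ is within $4\delta^2$ of the subspace
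$|0^n\rangle\otimes\hr_n+\hr_n\otimes|0^n\rangle$, so that
$QC^{8\delta^2}(\psi\otimes\psi)\leq n+O(\log n)$. If $QC^\delta(\psi)\leq\ell$, then by
(\ref{eqSum}) the expectation of $\omega$ in $|1\rangle\otimes\xi$ is at least $\delta^2$. Hence
$QC^\delta(\psi)\geq n-O(1)$ for most $\xi$. Finally, a line within $\delta$ of $\psi$ yields a
line within $\frac12$ of $\xi$, so that $\log K^\delta(\psi)\geq n-O(1)$ for most $\xi$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{CorIff}]
Assume (i). For large $n$, apply Theorem~\ref{ThInverse} with $\delta=2^{-ag}$ and
$\eps=2^{-3ag}$. Since $QC^\delta(\psi_n)\geq k_n$, we have $\Lambda=O(g)$, while
$\log(\delta^2/\eps)=ag$. This gives (ii). Conversely, if $\dist(\psi_n,V)\leq\delta$, then
$\dist(\psi_n\otimes\psi_n,V\otimes V)\leq2\delta$. So (ii) for $a+1$, together with
(\ref{eqDecomp}), gives (i) for $a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorErg}]
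For small $\delta$, the quantum Brudno theorem and its proof \cite[Sects.~3 and 5.2]{BKMSS}
provide typical projectors $p_n$ with two properties for large $n$. Every pure string
in the range of $p_n$ has $QC^\delta(\psi)>n(s-\gamma/3)$. The range is contained in a
universal typical subspace $V_n$, which is elementary, is computable from $n$, and has
dimension at most $2^{n(s+\gamma/3)}$.

Applying (U2) to $V_n\otimes V_n$ gives $\tau<s+\gamma$. Moreover,
\[
 \QCs(\psi\otimes\psi)-QC^\delta(\psi)<n(\tau+\gamma/3).
\]
With (\ref{eqRel}), Theorem~\ref{ThLower} now gives both $\tau>-\gamma$ and the bound on
$K^\delta$. Theorems~\ref{ThInverse} and~\ref{ThVit} give the other two upper bounds.

For the last assertion we adapt G\'acs' argument \cite[Thm.~1]{Gacs} from the full
space to a subspace. By (\ref{eqSM}), $d:=\Tr p_n\geq2^{n(s-\gamma/3)}$ for large $n$. Let
$H$ consist of the vectors in the range of $p_n$ which are orthogonal to all elementary
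unit vectors of complexity at most $\log d-1$. Then $d':=\dim H\geq d/2$. For a
Haar-random unit vector $\psi\in H$ and any unit vector $a$, the event
$|\ip a\psi|^2\geq y$ has probability at most $(1-y)^{d'-1}$.

Use this with $y=2n/(d'-1)$ for the at most $4^n$ vectors of complexity at most $2n$,
and with $y=\frac34$ for the at most $2^{d'}$ lines of complexity at most $d'$. Both union
bounds tend to zero. Hence some $\psi\in H$ satisfies
\[
 K^\delta(\psi)\geq K^{1/2}(\psi)>d',\qquad
 Kq(\psi)\geq\min\Big\{2n,\ \log d-1+\log\frac{d'-1}{2n}\Big\},
\]
and the claim follows.
\end{proof}

\section{Summary and Perspectives}

The quantum Brudno theorem says how long the shortest program for a typical string
is. The present results say how much of a program has to be quantum. For every pure
string this is controlled by the price of a second copy, so that qubit complexity,
evaluated on one and on two copies, bounds the classical description length,
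Vit\'anyi's complexity and the quantum part of a hybrid description. On the typical
subspaces of Corollary~\ref{CorErg}, where all strings need about $ns$ qubits, the worst
strings need about $2ns$ bits in Vit\'anyi's sense and about $2^{ns}$ bits for a faithful
classical description.

One gap remains. At fixed accuracy Theorem~\ref{ThLower} is sharp, but
Theorem~\ref{ThInverse} gives $O(\Lambda^2)$ qubits, and we do not know whether $O(\Lambda)$
suffice. The loss comes from the number of iterations in (\ref{eqSteps}). A linear bound
would be the natural route to a purely entropic statement, comparing the qubit rate
in the trade-off coding of \cite{HJW} with the increase of von Neumann entropy from one
copy of an ensemble to two.

Our arguments use the purity of the output, which allows a program to be replaced by
a single vector in Lemma~\ref{LemTwoPart} and a description to be replaced by a subspace.
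Whether a mixed qubit string with a cheap second copy must also have a mostly classical
program is left open.

\begin{thebibliography}{99}

\bibitem{Aaronson} S. Aaronson, ``Limitations of quantum advice and one-way communication'', {\em Theory of Computing} {\bf 1} 1--28 (2005)

\bibitem{ALV} I. Arad, Z. Landau and U. Vazirani, ``Improved one-dimensional area law for frustration-free systems'', {\em Phys. Rev. B} {\bf 85} 195145 (2012)

\bibitem{BA} J. Bae and A. Ac\'{\i}n, ``Asymptotic quantum cloning is state estimation'', {\em Phys. Rev. Lett.} {\bf 97} 030402 (2006)

\bibitem{BCM} N. Bansal, M. C. Caro and G. Mahajan, ``Cloning is as hard as learning for stabilizer states'', \texttt{arXiv:2604.15269}

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, {\em Algorithms in Real Algebraic Geometry}, 2nd ed., Springer (2006)

\bibitem{BKMSS} F. Benatti, T. Kr\"uger, M. M\"uller, Ra. Siegmund-Schultze and A. Szko\l a, ``Entropy and quantum Kolmogorov complexity: a quantum Brudno's theorem'', {\em Commun. Math. Phys.} {\bf 265} 437--461 (2006)

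\bibitem{BV} E. Bernstein and U. Vazirani, ``Quantum complexity theory'', {\em SIAM J. Comput.} {\bf 26} 1411--1473 (1997)

\bibitem{BvDL} A. Berthiaume, W. van Dam and S. Laplante, ``Quantum Kolmogorov complexity'', {\em J. Comput. System Sci.} {\bf 63} 201--221 (2001)

\bibitem{BKSS} I. Bjelakovi\'c, T. Kr\"uger, Ra. Siegmund-Schultze and A. Szko\l a, ``The Shannon--McMillan theorem for ergodic quantum lattice systems'', {\em Invent. Math.} {\bf 155} 203--222 (2004)

\bibitem{Epstein} S. Epstein, ``Algorithmic no-cloning theorem'', \texttt{arXiv:1808.04213}

\bibitem{Gacs} P. G\'acs, ``Quantum algorithmic entropy'', {\em J. Phys. A: Math. Gen.} {\bf 34} 6859--6880 (2001)

\bibitem{HW} D. Haussler and E. Welzl, ``$\eps$-nets and simplex range queries'', {\em Discrete Comput. Geom.} {\bf 2} 127--151 (1987)

\bibitem{HJW} P. Hayden, R. Jozsa and A. Winter, ``Trading quantum for classical resources in quantum data compression'', {\em J. Math. Phys.} {\bf 43} 4404--4444 (2002)

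\bibitem{HJ} R. A. Horn and C. R. Johnson, {\em Matrix Analysis}, 2nd ed., Cambridge University Press (2013)

\bibitem{KI} M. Koashi and N. Imoto, ``Operations that do not disturb partially known quantum states'', {\em Phys. Rev. A} {\bf 66} 022318 (2002)

\bibitem{Lemus} M. Lemus, R. Faleiro, P. Mateus, N. Paunkovi\'c and A. Souto, ``Quantum Kolmogorov complexity and quantum correlations in deterministic-control quantum Turing machines'', \texttt{arXiv:2305.14252}

\bibitem{LV} M. Li and P. Vit\'anyi, {\em An Introduction to Kolmogorov Complexity and Its Applications}, Springer (1997)

\bibitem{MZ} S. G. Mallat and Z. Zhang, ``Matching pursuits with time-frequency dictionaries'', {\em IEEE Trans. Signal Process.} {\bf 41} 3397--3415 (1993)

\bibitem{MB} C. Mora and H. J. Briegel, ``Algorithmic complexity and entanglement of quantum states'', {\em Phys. Rev. Lett.} {\bf 95} 200503 (2005)

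\bibitem{Mueller} M. M\"uller, ``Strongly universal quantum Turing machines and invariance of Kolmogorov complexity'', {\em IEEE Trans. Inform. Theory} {\bf 54} 763--780 (2008)

\bibitem{TV} T. Tao and V. Vu, {\em Additive Combinatorics}, Cambridge University Press (2006)

\bibitem{Vitanyi} P. Vit\'anyi, ``Quantum Kolmogorov complexity based on classical descriptions'', {\em IEEE Trans. Inform. Theory} {\bf 47} 2464--2479 (2001)

\bibitem{Welch} L. R. Welch, ``Lower bounds on the maximum cross correlation of signals'', {\em IEEE Trans. Inform. Theory} {\bf 20} 397--399 (1974)

\bibitem{WZ} W. K. Wootters and W. H. Zurek, ``A single quantum cannot be cloned'', {\em Nature} {\bf 299} 802--803 (1982)

\bibitem{Zhang} T. Zhang, ``Covering number bounds of certain regularized linear function classes'', {\em J. Mach. Learn. Res.} {\bf 2} 527--550 (2002)

\end{thebibliography}
\end{document}
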